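# Two moments suffice for the $n\log n$ lower bound on support vector proliferation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high enough dimension, every training example of a hard-margin support vector machine is a support vector, so the classifier equals the minimum-norm least squares fit. Ardeshir, Sanford, and Hsu proved that, for $n$ examples with independent subgaussian features, this requires effective dimension of order $n\log n$. We give a short, self-contained proof of their theorem that needs only two of its four hypotheses. It rests on a deterministic inequality and a Taylor expansion of a moment generating function. We also derive their sharp Gaussian threshold from an exact formula, which determines the width of the transition. Finally, we extend the threshold $2n\log n$ to centered subgaussian features.

## 1 Introduction

The hard-margin *support vector machine* (SVM) and minimum-norm *ordinary least squares* (OLS) are standard ways to fit a linear model. Given $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\{\pm1\}$, the SVM selects the shortest $w$ with $y_i\langle w,x_i\rangle\ge1$ for all $i$. When the $x_i$ are linearly independent, OLS selects the shortest $w$ that meets these constraints with equality. The two agree exactly when every example lies on the margin, an event called *support vector proliferation* (SVP).

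Muthukumar et al. [10] and Hsu, Muthukumar, and Xu [7] showed that SVP is typical once $d\gtrsim n\log n$. Ardeshir, Sanford, and Hsu [1] proved the converse and located the Gaussian threshold at $d=2n\log n$. We address three questions about their results.

1. *Does the lower bound have an elementary proof?*

   The proof in [1] creates independence between examples by holding out a block of them, and then applies a conditional central limit theorem. We use the independence between features, which needs no conditioning. Chebyshev's inequality then produces an example off the margin.

2. *Can the probability of SVP be computed for Gaussian data?*

   It equals the probability that a centered Gaussian maximum is at most an independent, scaled $\chi$ variable. This gives the threshold, and it shows that the transition has width $\Theta(n)$. The order of the width was left open in [1].

3. *Does the constant $2$ depend on Gaussianity?*

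   Experiments in [1] suggest that it does not. Our lemmas prove this for centered subgaussian features.

### 1.1 Outline of the results

Section 2 fixes the model and expresses SVP through leave-one-out margins (Proposition 1).

Section 3 gives the lower bound (Theorem 1), which implies the main theorem of [1]. Its complete proof is in Appendices A and B.

Section 4 gives the exact Gaussian formula (Theorem 2).

Section 5 gives the sharp threshold for subgaussian features (Theorem 3).

### 1.2 Related work

**Conditions for SVP.** Sufficient conditions are known for independent features [7, 10], mixture models [3, 15], and kernels [8]. We know of no proof of the subgaussian lower bound other than that of [1]. We keep three ideas from [1, 7]: leaving out one example, comparing the resulting margin with a row sum of the Gram matrix, and controlling that matrix with a net. No lemma of those papers is assumed.

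**Classical arguments for linear classifiers.** Deleting a non-support vector does not change the SVM, a fact behind Vapnik's leave-one-out bound [13]. Summing the margin constraints goes back to the analysis of the perceptron [11]. Proposition 1 uses both observations.

**Maxima of weakly dependent variables.** Our second moment computation is the usual one for the partition function of Derrida's random energy model [6]. Appendix D refines it with Cramér's exponential tilting. General Gaussian approximations for maxima of sums are available [4], but we do not need them. Bizeul and Najim [2] prove a related $\sqrt{2\log n}$ threshold for positivity in a different random linear system.

**Minimum variance portfolios.** For Gaussian data, the normalized dual coefficients of OLS have the form of estimated minimum variance portfolio weights. The regression representation and multivariate $t$ law of these weights are known; see Kempf and Memmel [9] and Okhrin and Schmid [12]. Appendix C rederives that law and applies it to SVP.

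## 2 Preliminaries

### 2.1 Notation

For nonzero $\lambda\in\mathbb R_{\ge0}^d$, the effective dimensions are
$$d_2:=\|\lambda\|_1^2/\|\lambda\|_2^2,\qquad d_\infty:=\|\lambda\|_1/\|\lambda\|_\infty .$$
They satisfy $d_\infty\le d_2$. Unmarked norms are Euclidean or operator norms, $\mathbf 1$ is the all-ones vector, and $\Phi$ is the standard normal distribution function.

A random variable $\xi$ is *subgaussian with proxy $v$* if $\mathbb Ee^{\theta\xi}\le e^{v\theta^2/2}$ for all real $\theta$. Proxies add over independent sums. We use two textbook facts [14, Chapters 2 and 4].

- **(F1)** If $\xi$ has proxy $v>0$, then $\mathbb P(|\xi|>s\sqrt v)\le2e^{-s^2/2}$ for $s\ge0$, and $\mathbb Ee^{\xi^2/(4v)}\le\sqrt2$.
- **(F2)** There is a set $\mathcal N$ of at most $9^n$ unit vectors in $\mathbb R^n$ such that $\|M\|\le2\max_{v\in\mathcal N}|v^\top Mv|$ for every symmetric matrix $M$.

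### 2.2 Optimization problems

Let $a_i:=y_ix_i$, let $A$ have rows $a_i^\top$, and let $K:=AA^\top$. The SVM solution is
$$w_{\rm SVM}:=\arg\min\{\|w\|:\ \langle a_j,w\rangle\ge1\text{ for all }j\}.$$
The data are *separable* if this problem is feasible. *SVP occurs* if, in addition, $\langle a_i,w_{\rm SVM}\rangle=1$ for every $i$.

Let $w_i$ solve the same problem with constraint $i$ deleted, and put $w_i:=0$ if that problem is infeasible. Define
$$t_i:=\langle a_i,w_i\rangle,\qquad s_i:=\sum_{j\ne i}a_j .$$
Neither $w_i$ nor $s_i$ depends on example $i$.

### 2.3 A leave-one-out formulation of SVP

**Proposition 1.**

(a) *For separable data, SVP occurs if and only if $\max_it_i\le1$.*

(b) *If $\|K-I\|\le\eta\le\frac12$, then the data are separable and $\|w_i-s_i\|^2\le2n\eta^2$ for all $i$.*

The proof is in Appendix A. The corresponding criterion in [1, 7] uses leave-one-out OLS solutions and is derived through duality. With SVM solutions, it follows directly from the definitions.

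### 2.4 Data model

**Definition 1.** In a *$\lambda$-anisotropic subgaussian sample*, the labels are fixed and $x_{ik}=\sqrt{\lambda_k}\,z_{ik}$. The $z_{ik}$ are independent with mean $0$, variance $1$, and proxy $\gamma\ge1$. The sample is *isotropic* if $\lambda=\mathbf 1$, and *Gaussian* if the $z_{ik}$ are standard normal.

The theorems of [1] are stated for $\gamma=1$. Our constants, including those in $O(\cdot)$, depend only on $\gamma$ unless stated otherwise.

### 2.5 Previous results

These are the two statements to be reproved.

**Theorem A** (Theorem 3 of [1]). *There are absolute constants $C_1,\dots,C_4>0$ with the following property. For a $\lambda$-anisotropic subgaussian sample with $\gamma=1$ and for $\delta\in(0,\frac12)$, the conditions*
$$n\ge C_1\log^2\tfrac1\delta,\qquad d_2\le C_2n\log n,\qquad d_\infty\ge C_3n\log\tfrac1\delta,\qquad d_\infty^2\ge C_4d_2n$$
*imply $\mathbb P(\mathrm{SVP})\le\delta$.*

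**Theorem B** (Theorem 4 of [1]). *For each $c_1>0$ there is $C(c_1)>0$ such that the following holds for isotropic Gaussian samples. Suppose $\limsup\epsilon_n<2-c_1$ and $\liminf\epsilon_n\sqrt{\log n}>C(c_1)$. Then $\mathbb P(\mathrm{SVP})\to0$ for $d=(2-\epsilon_n)n\log n$, and $\mathbb P(\mathrm{SVP})\to1$ for $d=(2+\epsilon_n)n\log n$.*

## 3 SVP lower bound for anisotropic subgaussian samples

**Theorem 1** (Lower bound). *There is a constant $C_0$ such that every $\lambda$-anisotropic subgaussian sample with*
$$d_\infty^2\ge C_0\,d_2\,n\tag{1}$$
*and $d_2\le\frac1{20}n\log n$ satisfies $\mathbb P(\mathrm{SVP})\le n^{-1/3}$.*

**Remark 1.** Theorem A follows with $C_1=C_3=1$, $C_2=\frac1{20}$, and $C_4=C_0$. Indeed, its hypotheses give
$$\log\tfrac1\delta\le d_\infty/n\le d_2/n\le\tfrac1{20}\log n,$$
so $\delta\ge n^{-1/20}\ge n^{-1/3}$.

We outline the proof here and give it in Appendix B. Rescaling the data does not affect SVP, so take $\|\lambda\|_1=1$. Define the standardized row sums
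$$g_i:=\frac{\langle a_i,s_i\rangle}{\sigma}=\frac1\sigma\sum_{j\ne i}K_{ij},\qquad\sigma^2:=\frac{n-1}{d_2}.\tag{2}$$
Proposition 1(b) shows that $t_i\approx\sigma g_i$. It remains to find one $g_i$ of order $\sqrt{\log n}$.

The $g_i$ are dependent, but every linear combination of them is a sum of independent terms, one per feature. Taylor's theorem therefore shows that each pair $(g_i,g_j)$ has nearly the moment generating function of two independent standard normals. For $\theta^2=\frac12\log n$, it follows that
$$F:=\frac1n\sum_{i=1}^ne^{\theta g_i-\theta^2/2}$$
has first and second moments close to $1$. Thus $F\approx1$, which forces some $g_i$ to be at least about $\theta/2$. The same Taylor expansion controls $\|K-I\|$.

By comparison, the proof in [1] splits each margin into three terms around a block whose size is tuned to $d_2/n$. It then shows that the remaining examples are well behaved, using a partition of the coordinates and two applications of the Hanson–Wright inequality. It concludes with the Berry–Esseen theorem and a Gaussian tail estimate. None of these steps is needed here, and $\delta$ appears only in Remark 1.

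## 4 Exact SVP probability for Gaussian samples

For Gaussian data, rotation invariance replaces all of the approximations.

**Theorem 2** (Exact formula). *Consider an isotropic Gaussian sample with $d\ge n\ge2$. Let $h\sim N(0,I_n)$ have coordinate average $\bar h$, and let $\chi$ be an independent chi variable with $d-n+2$ degrees of freedom. Then*
$$\mathbb P(\mathrm{SVP})=\mathbb P\Big(\max_ih_i-\bar h\le\chi/\sqrt n\Big).\tag{3}$$
*Consequently, if*
$$d=n\big(2\log n-\log\log n-\log(4\pi)+1+2\kappa_n\big)$$
*and $\kappa_n\to\kappa\in[-\infty,\infty]$, then $\mathbb P(\mathrm{SVP})\to\exp(-e^{-\kappa})$.*

**Remark 2.** Theorem B follows with any positive $C(c_1)$. Its hypotheses give $d\ge n$ eventually and $\epsilon_n\log n/\log\log n\to\infty$, so $\kappa=\pm\infty$.

**Remark 3.** The dimensions at which $\mathbb P(\mathrm{SVP})$ reaches $0.1$ and $0.9$ differ by
$$\Big(2\log\frac{\log10}{\log(10/9)}+o(1)\Big)n\approx6.17\,n.$$
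The bound on this width in [1] is $O(n\sqrt{\log n})$.

The proof, in Appendix C, is independent of Section 3.

## 5 Universality of the SVP threshold

A truncated version of $F$ gives the sharp constant without Gaussianity.

**Theorem 3** (Subgaussian threshold). *There are constants $C_0,C_*$ with the following property. Consider a sequence of $\lambda$-anisotropic subgaussian samples with a common $\gamma$ that satisfy (1), and put $\Delta_n:=1/\sqrt{\log n}+\sqrt{n/d_\infty}$. Then*
$$\lim_{n\to\infty}\mathbb P(\mathrm{SVP})=\begin{cases}0&\text{if }d_2\le(2-C_*\Delta_n)\,n\log n,\\[2pt]1&\text{if }d_2\ge(2+C_*\Delta_n)\,n\log n.\end{cases}$$

**Remark 4.** For isotropic samples with $d\ge c_1n\log n$, we have $\Delta_n\le(1+c_1^{-1/2})/\sqrt{\log n}$. Hence Theorem B holds for all isotropic subgaussian samples. In the anisotropic case, (1) gives $\Delta_n\to0$ whenever $d_2/n\to\infty$, so the threshold is at $d_2=2n\log n$.

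The proof is in Appendix D. The experiments of [1] also include uncentered and Laplace features, which Theorem 3 does not cover.

## A Proofs for Section 2

*Proof of Proposition 1.* (a) If $t_i>1$, then $w_i$ is feasible for the full problem and optimal for a relaxation of it, so $w_{\rm SVM}=w_i$. If $\langle a_i,w_{\rm SVM}\rangle>1$, then $w_{\rm SVM}$ is a local minimizer of the convex problem without constraint $i$, so again $w_{\rm SVM}=w_i$. Hence $t_i>1$ if and only if $\langle a_i,w_{\rm SVM}\rangle>1$.

(b) The vector $A^\top K^{-1}\mathbf 1$ is feasible and has squared norm $\mathbf 1^\top K^{-1}\mathbf 1$. Let $K_i$ be $K$ with row and column $i$ deleted. Its eigenvalues also lie in $[1-\eta,1+\eta]$, and the same construction gives $\|w_i\|^2\le\mathbf 1^\top K_i^{-1}\mathbf 1$.

Summing the constraints on $w_i$ gives $\langle w_i,s_i\rangle\ge n-1$. Also $\|s_i\|^2=\mathbf 1^\top K_i\mathbf 1$. Therefore
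$$\|w_i-s_i\|^2\le\mathbf 1^\top(K_i^{-1}-2I+K_i)\mathbf 1\le n\max_{|\mu-1|\le\eta}\frac{(\mu-1)^2}{\mu}\le2n\eta^2.\qquad\square$$

## B Proofs for Section 3

Throughout this appendix, $\|\lambda\|_1=1$, condition (1) holds, and $C_0$ and $n$ exceed suitable constants. The constants $C$, $C'$ and those in $O(\cdot)$ do not depend on $C_0$. Since $d_\infty\le d_2$, condition (1) gives
$$d_2\ge d_\infty\ge C_0n.\tag{4}$$
Write $\rho_n:=(\log n)^{3/2}/\sqrt n$.

*Proof of Theorem 1.* By (4) and the upper bound on $d_2$, we have $\log n\ge20C_0$. Thus taking $C_0$ large also makes $n$ large.

By Lemmas 2 and 3 below, with probability $1-O(\rho_n)\ge1-n^{-1/3}$, the data are separable and
$$\max_i\Big|\frac{t_i}\sigma-g_i\Big|\le C\sqrt{\frac{n\log n}{d_\infty}},\qquad\max_ig_i\ge\tfrac13\sqrt{\log n}.$$
By (4), the first bound is at most $\frac1{12}\sqrt{\log n}$ once $C_0\ge(12C)^2$. Hence
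$$\max_it_i\ge\frac{\sigma\sqrt{\log n}}4=\sqrt{\frac{(n-1)\log n}{16\,d_2}}\ge\sqrt{\frac{20(n-1)}{16\,n}}>1.$$
By Proposition 1(a), SVP does not occur. $\square$

### B.1 A moment generating function estimate

For unit vectors $u,v\in\mathbb R^n$, let $Q(u,v):=\sqrt{d_2}\;u^\top(K-I)v$.

**Lemma 1.** *Let $Y=p\,Q(u,v)+q\,Q(u',v')$ with $|p|,|q|\le1$. Then $\operatorname{Var}Y=O(1)$, and for $|\theta|\le\sqrt n$,*
$$\log\mathbb Ee^{\theta Y}=\tfrac12\theta^2\operatorname{Var}Y+O\big(|\theta|^3/\sqrt n\big).$$

*Proof.* Let $\zeta_k:=(y_iz_{ik})_{i\le n}$, so that $K-I=\sum_k\lambda_k(\zeta_k\zeta_k^\top-I)$. Then $Y=\sum_kb_k\xi_k$, where
$$b_k:=\sqrt{d_2}\,\lambda_k,\qquad\xi_k:=p\,u^\top(\zeta_k\zeta_k^\top-I)v+q\,u'^\top(\zeta_k\zeta_k^\top-I)v'.$$
The $\xi_k$ are independent and centered. The weights satisfy $\sum_kb_k^2=1$ and, by (1), $b_k\le\sqrt{d_2}/d_\infty\le(C_0n)^{-1/2}$.

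We have
$$|\xi_k|\le2+\tfrac12\big(\langle u,\zeta_k\rangle^2+\langle v,\zeta_k\rangle^2+\langle u',\zeta_k\rangle^2+\langle v',\zeta_k\rangle^2\big),$$
and each inner product has proxy $\gamma$. By convexity and (F1), $\mathbb Ee^{|\xi_k|/(8\gamma)}\le e^{1/4}\sqrt2<2$. In particular $\mathbb E\xi_k^2=O(1)$, so $\operatorname{Var}Y=O(1)$.

For $|\tau|\le1/(16\gamma)$, the inequality $|e^x-1-x-x^2/2|\le|x|^3e^{|x|}$ now gives
$$\log\mathbb Ee^{\tau\xi_k}=\log\Big(1+\tfrac12\tau^2\mathbb E\xi_k^2+O(|\tau|^3)\Big)=\tfrac12\tau^2\mathbb E\xi_k^2+O(|\tau|^3).$$
If $C_0\ge(16\gamma)^2$, this applies to $\tau=\theta b_k$. Sum over $k$, using $\sum_kb_k^3\le n^{-1/2}$. $\square$

### B.2 Leave-one-out margins are close to row sums

**Lemma 2.** *With probability at least $1-3/n$, the data are separable and*
$$\max_i|t_i/\sigma-g_i|\le C\sqrt{n\log n/d_\infty}.$$

*Proof.* By Lemma 1, $\mathbb Ee^{\pm\sqrt n\,Q(v,v)}\le e^{C'n}$ for every unit vector $v$. Markov's inequality gives
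$$\mathbb P\big(|Q(v,v)|>(C'+4)\sqrt n\big)\le2e^{-4n}.$$
By (F2), except with probability $2\cdot9^ne^{-4n}\le1/n$,
$$\|K-I\|\le\eta:=2(C'+4)\sqrt{n/d_2}.$$
Here $\eta=O(\sigma)$, and $\eta\le\frac12$ by (4) when $C_0$ is large. On this event, Proposition 1(b) gives separability and $\|w_i-s_i\|=O(\sigma\sqrt n)$ for all $i$.

Next, $t_i-\sigma g_i=\langle a_i,w_i-s_i\rangle$. Given only the examples other than $i$, this variable is subgaussian with proxy $\gamma\|w_i-s_i\|^2/d_\infty$. By (F1),
$$\mathbb P\Big(|t_i-\sigma g_i|>2\|w_i-s_i\|\sqrt{\gamma\log n/d_\infty}\Big)\le2/n^2.$$
A union bound over these $n$ events and the earlier exceptional event finishes the proof. $\square$

### B.3 Some row sum is large

**Lemma 3.** *Uniformly over $i\ne j$ and $|\theta|,|\theta'|\le2\sqrt{\log n}$,*
$$\mathbb Ee^{\theta g_i+\theta'g_j}=\big(1+O(\rho_n)\big)\,e^{(\theta^2+\theta'^2)/2}.\tag{5}$$
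*Moreover, $\max_ig_i\ge\frac13\sqrt{\log n}$ with probability $1-O(\rho_n)$.*

*Proof.* The entries of $K$ above the diagonal are centered and uncorrelated, with variance $1/d_2$. The sums defining $g_i$ and $g_j$ in (2) share exactly one of these entries. Hence $\operatorname{Var}g_i=1$ and $\operatorname{Cov}(g_i,g_j)=1/(n-1)$.

With $e_i$ the $i$th coordinate vector, we have $g_i=Q\big(e_i,(\mathbf 1-e_i)/\sqrt{n-1}\big)$. Lemma 1, applied at the parameter $2\sqrt{\log n}$, therefore gives
$$\log\mathbb Ee^{\theta g_i+\theta'g_j}=\frac{\theta^2+\theta'^2}2+\frac{\theta\theta'}{n-1}+O(\rho_n).$$
The middle term is $O(\rho_n)$, which proves (5).

Now take $\theta=\sqrt{\frac12\log n}$ and $F=\frac1n\sum_ie^{\theta g_i-\theta^2/2}$. Apply (5) at $(\theta,0)$, $(\theta,\theta)$, and $(2\theta,0)$. Since $e^{\theta^2}=\sqrt n$,
$$\mathbb EF=1+O(\rho_n),\qquad\mathbb EF^2=\big(1+O(\rho_n)\big)\Big(\frac{n-1}n+\frac{e^{\theta^2}}n\Big)=1+O(\rho_n).$$
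Thus $\mathbb P(F<\frac12)\le4\,\mathbb E(F-1)^2=O(\rho_n)$. When $F\ge\frac12$, one of the averaged terms is at least $\frac12$, so for large $n$,
$$\max_ig_i\ge\frac\theta2-\frac{\log2}\theta\ge\tfrac13\sqrt{\log n}.\qquad\square$$

This completes the proof of Theorem 1, and hence of Theorem A.

## C Proofs for Section 4

*Proof of Theorem 2.* Here $A$ is a standard Gaussian matrix, and $K$ is almost surely invertible. By the Karush–Kuhn–Tucker conditions, a feasible $w$ is optimal exactly when it is a nonnegative combination of the $a_i$ whose constraints are tight. So SVP occurs if and only if $K^{-1}\mathbf 1\ge0$ coordinatewise.

**Reduction to a regression.** Let $u:=\mathbf 1/\sqrt n$, and let the columns of $U\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $u^\perp$. Then $b:=A^\top u$ and $B:=A^\top U$ are independent, with independent standard normal entries. Put
$$\beta:=(B^\top B)^{-1}B^\top b,\qquad v:=u-U\beta.$$
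The vector $A^\top v=b-B\beta$ is a least squares residual, so almost surely
$$U^\top Kv=B^\top(b-B\beta)=0,\qquad u^\top Kv=\|b-B\beta\|^2>0.$$
Hence $v$ is a positive multiple of $K^{-1}\mathbf 1$. It follows that SVP occurs if and only if $\max_i(U\beta)_i\le1/\sqrt n$.

**The law of $\beta$.** For an orthogonal matrix $R$, replacing $B$ by $BR$ preserves the law of $(b,B)$ and sends $\beta$ to $R^\top\beta$. So the law of $\beta$ is rotation invariant, and is determined by that of $\|\beta\|$.

Given $B$, we have $\beta\sim N(0,(B^\top B)^{-1})$. Take $h$ independent of $B$, and let $h':=U^\top h\sim N(0,I_{n-1})$. Then
$$\|\beta\|^2\overset d=h'^\top(B^\top B)^{-1}h'\overset d=\|h'\|^2\,\big[(B^\top B)^{-1}\big]_{11},$$
where the second step conditions on $h'$ and rotates $B$.

The reciprocal of $[(B^\top B)^{-1}]_{11}$ is the squared distance from the first column of $B$ to the span of the other $n-2$ columns. It is therefore chi-squared with $d-n+2$ degrees of freedom. Thus $\beta\overset d=h'/\chi$ and $U\beta\overset d=(h-\bar h\mathbf 1)/\chi$, which proves (3).

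**The limit.** Suppose that $\kappa$ is finite, and define $r>0$ by
$$r^2:=\frac{d-n+2}n=2\log n-\log(4\pi\log n)+2\kappa+o(1).$$
With $k=d-n+2$, we have $\mathbb E(\chi-\sqrt k)^2\le\mathbb E(\chi^2-k)^2/k=2$. Also $\mathbb E\bar h^2=1/n$. So $\bar h+\chi/\sqrt n$ lies between $r_-:=r-n^{-1/4}$ and $r_+:=r+n^{-1/4}$ with probability tending to $1$. By (3),
$$\Phi(r_-)^n-o(1)\le\mathbb P(\mathrm{SVP})\le\Phi(r_+)^n+o(1).$$
Since $r_\pm^2=r^2+o(1)$, the Gaussian tail asymptotic gives
$$n\big(1-\Phi(r_\pm)\big)\sim\frac{ne^{-r^2/2}}{r\sqrt{2\pi}}\to e^{-\kappa}.$$
Both bounds therefore tend to $\exp(-e^{-\kappa})$. The cases $\kappa=\pm\infty$ follow because the right side of (3) is nondecreasing in $d$. $\square$

## D Proofs for Section 5

We keep the conventions of Appendix B.

*Proof of Theorem 3.* By Lemma 2 and Lemma 4 below, with probability tending to $1$, the data are separable and
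$$\max_it_i=\sigma\sqrt{2\log n}\,\big(1+O(\Delta_n)\big).$$
By (4), this is positive when $C_0$ and $n$ are large. Its square is $(2+O(\Delta_n))\,n\log n/d_2$. Take $C_*$ larger than the last implied constant and apply Proposition 1(a). $\square$

**Lemma 4.** *With probability tending to $1$, we have $|\max_ig_i-\sqrt{2\log n}|\le2$.*

*Proof.* For $\theta=\sqrt{2\log n}+2$, Markov's inequality and (5) give
$$\mathbb P(g_i\ge\theta)\le(1+o(1))e^{-\theta^2/2}=o(1/n).$$
A union bound proves the upper estimate.

For the lower estimate, take $\theta=\sqrt{2\log n}-2$ and set
$$f_i:=e^{\theta g_i-\theta^2/2}\,1\{\theta\le g_i\le\theta+1\},\qquad m:=\Phi(1)-\Phi(0).$$
For $i\ne j$, define a measure on $\mathbb R^2$ by
$$\nu_{ij}(S):=\mathbb E\Big[e^{\theta(g_i+g_j)-\theta^2}\,1\{(g_i-\theta,\,g_j-\theta)\in S\}\Big].$$
By (5), its moment generating function at any fixed $(p,q)$ is
$$(1+o(1))\exp\Big(\frac{(\theta+p)^2+(\theta+q)^2}2-\theta^2-\theta(p+q)\Big)=(1+o(1))\,e^{(p^2+q^2)/2}.$$
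In particular, its total mass tends to $1$.

Pointwise convergence of moment generating functions to that of a normal law implies weak convergence to that law ([5], with the Cramér–Wold device). This applies along every sequence of pairs $(i,j)$, so
$$\mathbb Ef_if_j=\nu_{ij}([0,1]^2)\to m^2\qquad\text{uniformly in }i\ne j.$$
The same argument in one dimension gives $\mathbb Ef_i\to m$ uniformly in $i$.

Finally, $f_i\le e^{(\theta+1)^2/2}=o(n)$, so $\mathbb Ef_i^2=o(n)$ uniformly in $i$. Hence $\frac1n\sum_if_i\to m>0$ in $L^2$. With probability tending to $1$, some $f_i$ is therefore nonzero, and for that index $g_i\ge\theta$. $\square$
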